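\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lma}{Lemma}
\newtheorem{assm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VR}{\mathbf{V}_R}
\newcommand{\BR}{\mathbf{B}_R}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Towards the Correct Rate of Benign Overfitting\\ in Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide two-layer ReLU network can fit noisy labels exactly, and one would like to know how much of that noise reaches its predictions. For $n$ samples with noisy covariates in dimension $d$ and $s$ random neurons, the main theorem of Li, Zhou and Gretton (2021) bounds the variance of the minimum norm interpolator by $O(s/(nd))$. We show that this theorem is false, so we give a disproof and corrected statements in place of a simpler proof. For Gaussian data, a short argument shows that the variance is at least $n/s$ up to logarithmic factors. When the total covariate noise vanishes polynomially, the variance is at least $(\log n)^{-c}$ at every width $s>n$, for general subgaussian data. The claimed inequality does hold once $s$ exceeds $nd$ by a polylogarithmic factor, but there it implies no decay. Finally, for Gaussian data with covariate noise of constant total size, we prove that overfitting is indeed benign, at a logarithmic rate.
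\end{abstract}

\section{Introduction}
Models with more parameters than data points can interpolate noisy labels and still predict well. This behavior, called \emph{benign overfitting}, has been analyzed for linear regression \cite{bllt}, kernel regression \cite{lr} and random features \cite{mm}. In each case the central task is to control the variance that the label noise induces in the predictor.

Li, Zhou and Gretton \cite{lzg} consider a two-layer ReLU network with a frozen Gaussian first layer. The covariance $\Sigma$ of the data has eigenvalues $j^{-\gamma}$, the dimension $d$ grows like $n^\alpha$, and each coordinate of each training covariate carries noise of variance $d^{-\zeta}$. Their Theorem~1 asserts that, for $s>n>d$ and under a spectral condition,
\begin{equation}\label{eq:claim}
\VR\le c_0\,\sigma_0^2\Tr(\Sigma)\frac{s}{nd}
\end{equation}
with probability $1-4e^{-d/c_0}-4e^{-s/c_0}$. Here $\VR$ is the variance of the interpolator, $\sigma_0^2$ is the variance of the label noise, and $c_0$ is universal. Their Theorem~2 asserts a matching lower bound, and their near minimax learning rate rests on Eq.~(\ref{eq:claim}).

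This theorem cannot be proved as stated. There are instances satisfying all of its hypotheses in which the probability of Eq.~(\ref{eq:claim}) tends to zero, even if $c_0$ may depend on $\alpha,\gamma,\zeta$. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:gauss} is the short disproof. For Gaussian data and $s=2n$ it gives $\VR\ge\sigma_0^2(\log n)^{-c}$, whereas Eq.~(\ref{eq:claim}) would give $O(n^{-\alpha})$.
\item Theorems~\ref{thm:all} and~\ref{thm:upper} locate the range in which Eq.~(\ref{eq:claim}) is valid. For $\zeta>1$ and $s=n^\kappa$, it fails if $1<\kappa<1+\alpha$ and holds if $\kappa>1+\alpha$. In the second range the claimed lower bound fails.
\item Theorem~\ref{thm:benign} recovers the qualitative conclusion of \cite{lzg} for Gaussian data with $\zeta=1$: the variance and the bias both tend to zero whenever $s\ge n(\log n)^6$.
\end{itemize}
No lemma of \cite{lzg} is used. Beyond linear algebra and elementary probability, the proofs need three standard concentration inequalities and the Hermite expansion of the ReLU. These are stated in Appendices~\ref{app:conc} and~\ref{app:relu}.

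\subsection{Additional Related Work}
The closest earlier result is due to Holzm\"uller \cite{holz}, who bounds the expected variance of ridgeless regression with $s\ge n$ features below by $\sigma_0^2n/(s+1-n)$; see also \cite{mvss}. That bound already casts doubt on Eq.~(\ref{eq:claim}), but it does not refute it. It concerns an expectation, it needs equal training and test distributions, and it needs almost surely full rank, which ReLU features lack. Theorem~\ref{thm:gauss} is an analogue that avoids these three restrictions at a logarithmic cost. Lower bounds through the kernel spectrum, in the spirit of Theorem~\ref{thm:all}, appear in \cite{hhls}.

Several of our tools are borrowed. Bounding the least eigenvalue of a neural Gram matrix through a Hermite expansion \cite{dfs} and diagonal dominance is a known method \cite{os,psg,nmm}. Becchetti, Russo and Skorupinski \cite{brs} give a general treatment, which also contains the truncation argument of our Lemma~\ref{lma:width} and the device of revealing the rank one vector at a time. Approximating a mean by a sample average in a Hilbert space is Maurey's method, as used in \cite{barron}. The view of the high degree part of a kernel as an implicit ridge comes from \cite{lr,gmmm}, and the view of covariate noise as a source of benign overfitting from \cite{bllt,lss,lzg}.

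For polynomial kernels and activations, power-law data with $\gamma>1$ are studied in \cite{wl,pxz,rwl}. There the feature spectrum keeps the exponent $\gamma$ up to logarithms. Lemma~\ref{lma:spec} shows that the ReLU behaves differently far enough into the spectrum.

\section{Background}
\subsection{Shallow ReLU Network and the Interpolator}
Let $\sigma(t)=\max\{t,0\}$. Let $w_1,\dots,w_s$ be independent $\mathcal N(0,I_d)$ vectors, independent of the data, and put
\[
W=s^{-1/2}[w_1,\dots,w_s]^T,\qquad z_x=\sigma(Wx)\in\R^s .
\]
The learner observes noisy covariates $v_i=x_i+\xi_i$ and labels $Y\in\R^n$. The feature matrix is $Z=[z_{v_1},\dots,z_{v_n}]^T$, written $\mathbf Z_\xi$ in \cite{lzg}. The minimum norm least squares estimator is $\tilde\beta=Z^\dagger Y$. At a fresh, noiseless test point $x$ it predicts $z_x^T\tilde\beta$.

\subsection{Bias and Variance}
Let $C=\E_x[z_xz_x^T]$. The label noise $\epsilon\in\R^n$, with covariance $\sigma_0^2I_n$, contributes $z_x^TZ^\dagger\epsilon$ to the prediction. The variance is therefore
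\begin{equation}\label{eq:var}
\VR=\sigma_0^2\,\E_x\|(Z^\dagger)^Tz_x\|^2=\sigma_0^2\,\|C^{1/2}Z^\dagger\|_F^2 .
\end{equation}
This is the quantity treated in Appendix~C of \cite{lzg}. It does not depend on the target $f_*$, and the excess risk $R=\E_{x,\epsilon}(z_x^T\tilde\beta-f_*(x))^2$ always satisfies $R\ge\VR$.

For $f_*(x)=z_x^T\beta_*$, the bias term of \cite{lzg} is
\[
\BR=\E_x\big(z_x^T(I-Z^\dagger Z)\beta_*\big)^2 .
\]
We have $R=\BR+\VR$ when $Y=Z\beta_*+\epsilon$. Labels generated from the clean covariates give the mean prediction a further term, which $\BR$ does not include.

\section{Main Results}
We work under the four assumptions of \cite{lzg}, with their orders of magnitude taken as equalities.

\begin{assm}\label{as:1}
The label errors are i.i.d.\ with mean zero and variance $\sigma_0^2>0$, and are independent of everything else.
\end{assm}
\begin{assm}
The dimension is $d=\lfloor n^\alpha\rfloor$ for a fixed $\alpha\in(0,1)$.
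\end{assm}
\begin{assm}
The covariates are i.i.d.\ copies of $x=\Sigma^{1/2}u$. The entries of $u$ are i.i.d.\ from a fixed subgaussian law with mean zero and variance one. The eigenvalues of $\Sigma$ are $\lambda_j=j^{-\gamma}$ for a fixed $\gamma>1$.
\end{assm}
\begin{assm}\label{as:4}
The $\xi_i$ are i.i.d.\ copies of $\xi=\sigma_\xi u'$, independent of the $x_i$. The entries of $u'$ are i.i.d.\ from a fixed subgaussian law with mean zero and variance one, and $\sigma_\xi^2=d^{-\zeta}$ for a fixed $\zeta\in[1,\gamma)$.
\end{assm}

We write $v=x+\xi$ and $\Sigma_\xi=\Sigma+\sigma_\xi^2I$. The \emph{Gaussian case} is the one in which $u$ and $u'$ are Gaussian.

Theorem~1 of \cite{lzg} has one more hypothesis: for a universal $b>1$, some $k^*$ must satisfy
\[
\sum_{j>k^*}^d\frac{\lambda_j+\sigma_\xi^2}{\lambda_{k^*}+\sigma_\xi^2}\ge\frac db .
\]
This holds here for every $b>1$ once $n$ is large. Indeed, take $k^*=\lceil d^{\,t}\rceil$ with $\zeta/\gamma<t<1$. Then $k^*=o(d)$ and $\lambda_{k^*}=o(\sigma_\xi^2)$, so the sum is $(1-o(1))d$. Every instance of our assumptions, with $f_*=0$ say, thus falls under that theorem.

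Throughout, $L=\log n$ and $n$ is large. The constant $c$ may change from line to line. It depends on the fixed parameters and laws, but never on $n$ or $s$. \emph{With high probability} means with probability tending to one over $W$ and the training covariates, uniformly over the stated range of $s$.

\subsection{Variance}
Our first theorem (proof in Appendix~\ref{app:gauss}) is enough to refute Eq.~(\ref{eq:claim}).

\begin{theorem}\label{thm:gauss}
Under Assumptions~\ref{as:1}--\ref{as:4}, in the Gaussian case and for $n<s\le n^2$, with high probability
\[
\VR\ge\sigma_0^2\,\frac{n}{s}\,L^{-c}.
\]
\end{theorem}

The idea is to exchange the roles of data and neurons. For Gaussian data, $sC$ is the ReLU kernel matrix of the points $\Sigma^{1/2}w_j$. Their pairwise angles are at least $L^{-c}$, which forces $C\succeq L^{-c}I/s$. The Cauchy--Schwarz inequality $\|Z^\dagger\|_F\|Z\|_F\ge\operatorname{rank}Z$ then gives the bound.

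\paragraph{Remark 1} The argument in \cite{lzg} breaks in at least two places. The proof of their Lemma~2 bounds $\|U^TU\|$ by $O(d)$ for an $n\times d$ matrix $U$ with unit variance entries, although $\|U^TU\|\ge\Tr(U^TU)/d$, which is of order $n$. The proof of their Theorem~1 then transfers the least \emph{positive} eigenvalue from $W\Sigma_\xi W^T$ to $Z^TZ/n$ by a norm estimate. These matrices have rank $d$ and rank up to $n$, and a norm estimate gives no lower bound on the additional eigenvalues.

\medskip
When $\zeta>1$, the restrictions on the width and on the distribution can both be dropped (proof in Appendix~\ref{app:all}).

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{as:1}--\ref{as:4} with $\zeta>1$, and for any $s>n$, with high probability $\VR\ge\sigma_0^2L^{-c}$.
\end{theorem}

\paragraph{Remark 2} Section~3.3 of \cite{lzg} takes $\alpha=1/2$ and $\gamma>\zeta=2$. It derives the excess risk rates $n^{-1/4}$ for $s=n^{5/4}$ and $\sqrt{\log n/n}$ for $s$ proportional to $n$. Since $R\ge\VR$, Theorem~\ref{thm:all} rules out both.

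\subsubsection{Upper Bound}
For sufficiently wide networks, Theorem~\ref{thm:all} is sharp up to logarithmic factors (proof in Appendix~\ref{app:upper}).

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1}--\ref{as:4} there is a constant $c$ such that, for $s\ge nL^c$, with high probability $Z$ has rank $n$ and $\VR\le\sigma_0^2L^c$. In particular, Eq.~(\ref{eq:claim}) holds with high probability, with $c_0=1$, for $s\ge ndL^c$.
\end{theorem}

Since $1\le\Tr(\Sigma)\le\gamma/(\gamma-1)$, comparing powers of $n$ in the three theorems gives the following.

\begin{cor}
Let $s=\lceil2n^\kappa\rceil$ with $\kappa\ge1$, and fix any $c_0>0$.
\begin{itemize}
\item[(a)] Eq.~(\ref{eq:claim}) fails with high probability in the Gaussian case if $\kappa<1+\alpha/2$. It fails with high probability for every admissible distribution if $\zeta>1$ and $\kappa<1+\alpha$.
\item[(b)] If $\kappa>1+\alpha$, then with high probability Eq.~(\ref{eq:claim}) holds and the lower bound $\VR\ge c_0^{-1}\sigma_0^2\Tr(\Sigma)s/(nd)$ fails.
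\end{itemize}
Hence Theorems~1 and~2 of \cite{lzg} are both false.
\end{cor}

\subsection{Bias and Convergence of the Excess Risk}
When $\zeta=1$ we have $\E\|\xi\|^2=1$. Noise of this size regularizes the problem enough for us to prove convergence (proof in Appendix~\ref{app:benign}).

\begin{theorem}\label{thm:benign}
Under Assumptions~\ref{as:1}--\ref{as:4}, consider the Gaussian case with $\zeta=1$. Fix $\varepsilon\in(0,1)$ and let $s\ge nL^6$. With high probability $Z$ has rank $n$ and, for all $\beta_*$,
\[
\VR\le\sigma_0^2L^{-1+\varepsilon},\qquad \BR\le\|\beta_*\|^2L^{-3/2+\varepsilon}.
\]
\end{theorem}

So if $Y=Z\beta_*+\epsilon$ with $\|\beta_*\|$ bounded, the network interpolates the labels and its excess risk tends to zero. No upper limit on $s$ is needed. At $s=\lceil nL^6\rceil$, Theorems~\ref{thm:gauss} and~\ref{thm:benign} place $\VR/\sigma_0^2$ between two negative powers of $\log n$.

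\section{Discussion}
The variance of the ReLU interpolator in this model is not of order $s/(nd)$. For $\zeta>1$ it equals $\sigma_0^2n^{o(1)}$ at every width beyond $nL^c$. For Gaussian data with $\zeta=1$ it tends to zero at all such widths, including those beyond $n^2$.

Our results have limitations. They are asymptotic, the powers of $L$ are not optimized, and the upper bounds hold with probability $1-o(1)$ rather than with the exponential confidence claimed in \cite{lzg}. For $\zeta=1$, we refute Eq.~(\ref{eq:claim}) only for Gaussian data with $\kappa<1+\alpha/2$. We neither prove nor refute the polynomial bias rate in Theorem~3 of \cite{lzg}. We also leave open whether $\VR\to0$ when $\zeta>1$. By Theorem~\ref{thm:all}, any such convergence is at best polylogarithmic.

\appendix
\section{Notation}
The eigenvalues of a positive semidefinite matrix or operator $A$ are $\mu_1(A)\ge\mu_2(A)\ge\cdots$, padded with zeros. The symbol $\circ$ denotes entrywise products and powers. $P_p$ is the projection onto the top $p$ eigenvectors of $\Sigma$. We put $\cos(b,b')=b^Tb'/(\|b\|\|b'\|)$, with $0/0=0$. For $w\sim\mathcal N(0,I_d)$, the ReLU kernel is
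\begin{equation}\label{eq:kernel}
H(b,b')=\E_w\big[\sigma(w^Tb)\sigma(w^Tb')\big]=\|b\|\|b'\|\sum_{k\ge0}a_k^2\cos(b,b')^k,
\end{equation}
where $a_k^2\asymp k^{-5/2}$ for even $k\ge2$ (Appendix~\ref{app:relu}).

With high probability,
\begin{equation}\label{eq:easy}
\|W\|\le3\qquad\text{and}\qquad\|Z\|_F^2\le nL .
\end{equation}
The first bound is in Appendix~\ref{app:conc}, and it makes $b\mapsto z_b$ a $3$-Lipschitz map with $z_0=0$. The second is Markov's inequality, since $\E\|Z\|_F^2=n\Tr(\Sigma_\xi)/2\le cn$.

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
\begin{proof}
As $u$ is standard Gaussian,
\[
sC_{jl}=\E_u\big[\sigma(u^T\Sigma^{1/2}w_j)\,\sigma(u^T\Sigma^{1/2}w_l)\big]=H(\Sigma^{1/2}w_j,\Sigma^{1/2}w_l),
\]
and the vectors $\Sigma^{1/2}w_j$ are independent copies of $x$. The same holds for $C_\xi=\E_v[z_vz_v^T]$, with $\Sigma_\xi$ and $v$ in place of $\Sigma$ and $x$. By Lemma~\ref{lma:gram} below, with high probability
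\[
C\succeq\frac{I}{s\Lambda},\qquad C_\xi\succeq\frac{I}{s\Lambda},\qquad\text{where }\Lambda=L^c .
\]
Fix such a $W$ with $\|W\|\le3$.

We next bound $r=\operatorname{rank}Z$. Let $F\subset\R^s$ be a subspace of dimension at most $n/2$. By Lemma~\ref{lma:sep}(a) we have $\E\|z_v\|^4\le c$, so Cauchy--Schwarz gives
\[
\frac1{2\Lambda}\le\E_v\operatorname{dist}(z_v,F)^2\le c\,\Pb(z_v\notin F)^{1/2}.
\]
Thus each of the first $\lfloor n/2\rfloor$ rows of $Z$ leaves the span of its predecessors with conditional probability at least $q=1/(c\Lambda^2)$. So $r$ stochastically dominates a $\mathrm{Binomial}(\lfloor n/2\rfloor,q)$ variable, and $r\ge nq/4$ with high probability.

Finally, $r=\Tr(Z^\dagger Z)\le\|Z^\dagger\|_F\|Z\|_F$. By Eqs.~(\ref{eq:var}) and~(\ref{eq:easy}),
\[
\frac{\VR}{\sigma_0^2}\ge\frac{\|Z^\dagger\|_F^2}{s\Lambda}\ge\frac{r^2}{s\Lambda\, nL}\ge\frac ns\,L^{-c}.\qedhere
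\]
\end{proof}

\begin{lma}\label{lma:sep}
Under Assumptions~\ref{as:1}--\ref{as:4}, let $b,b'$ be independent copies of $x$, or independent copies of $v$.
\begin{itemize}
\item[(a)] $\Pb(\|b\|^2>t)\le ce^{-t/c}$ for all $t>0$. In particular, each fixed moment of $\|b\|$ is bounded, and $\Pb(\|b\|^2>cL)\le n^{-6}$.
\item[(b)] There is an even integer $K\le L^c$ such that, with probability at least $1-n^{-5}$, both $\|b\|^2\ge L^{-c}$ and $|\cos(b,b')|^K\le n^{-3}$.
\end{itemize}
\end{lma}
\begin{proof}
For (a), apply the Hanson--Wright inequality to $\|x\|^2$ and $\|\xi\|^2$. Both are positive semidefinite quadratic forms of bounded trace.

For (b), write $b=\Sigma^{1/2}u+\xi$, with $\xi=0$ in the noiseless case, and condition on $\xi$ and $b'$. Let $p=\lceil c_1L\rceil\le d$. Let $P$ project onto the vectors in the range of $P_p$ that are orthogonal to $\Sigma^{-1/2}\xi$ and $\Sigma^{-1/2}b'$. Its rank is at least $p-2$. For every real $t$,
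\[
\|b-tb'\|^2\ge\lambda_p\|P\Sigma^{-1/2}(b-tb')\|^2=p^{-\gamma}\|Pu\|^2 .
\]
By Hanson--Wright, $\|Pu\|^2\ge1$ except with probability $2e^{-p/c}$, which is at most $n^{-6}$ if the constant $c_1$ is large. Minimizing over $t$ then gives $\|b\|^2(1-\cos(b,b')^2)\ge p^{-\gamma}$. If also $\|b\|^2\le cL$, then $\cos(b,b')^2\le1-\eta$ with $\eta=p^{-\gamma}/(cL)$. Take $K=2\lceil3L/\eta\rceil$.
\end{proof}

\begin{lma}\label{lma:gram}
Under Assumptions~\ref{as:1}--\ref{as:4}, let $b_1,\dots,b_N$ be independent copies of $x$, or of $v$, where $2\le N\le n^2$. With high probability $\big(H(b_i,b_j)\big)_{ij}\succeq L^{-c}I$.
\end{lma}
\begin{proof}
With probability at least $1-1/n$, Lemma~\ref{lma:sep}(b) holds for all ordered pairs. Put $G_{ij}=\cos(b_i,b_j)$ and $D=\diag(\|b_i\|)$. The matrix $G^{\circ K}$ has unit diagonal and off-diagonal entries at most $n^{-3}$, so $G^{\circ K}\succeq I/2$ by Gershgorin's theorem. Every $G^{\circ k}$ is positive semidefinite. By Eq.~(\ref{eq:kernel}), the kernel matrix therefore dominates $a_K^2DG^{\circ K}D\succeq L^{-c}I$.
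\end{proof}

This completes the disproof of Eq.~(\ref{eq:claim}). The next three appendices prove the extension and the corrected statements.

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\begin{proof}
Take $\Lambda$ and $m$ from Lemma~\ref{lma:spec} below, and write $\mu_l=\mu_l(C)$. Fix $W$ with $\|W\|\le3$ and $\mu_m\ge1/(4\Lambda m)$. Let $e_1,\dots,e_m$ be orthonormal eigenvectors of $C$ for $\mu_1,\dots,\mu_m$. We show that, on average, they lie close to the row space of $Z$.

Put $\phi_l(x)=e_l^Tz_x/\mu_l$. Then $\E[\phi_l(x)z_x]=e_l$, and the functions $\sqrt{\mu_l}\,\phi_l$ are orthonormal. Let $\chi$ be the indicator of the event $\|v\|^2\le cL$ from Lemma~\ref{lma:sep}(a), and let $\chi_i$ be its value at $v_i$. The vectors
\[
\hat e_l=\frac1n\sum_{i=1}^n\chi_i\,\phi_l(x_i)\,z_{v_i}
\]
lie in the row space, and $\E\hat e_l-e_l=\E[\phi_l(x)(\chi z_v-z_x)]$. Bessel's inequality, applied in each coordinate, gives
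\[
\sum_{l\le m}\|\E\hat e_l-e_l\|^2\le\frac{\E\|\chi z_v-z_x\|^2}{\mu_m}\le\frac{9\,\E\|\chi v-x\|^2}{\mu_m}\le\frac{c\,(d^{1-\zeta}+n^{-3})}{\mu_m}.
\]
By independence and $\chi\|z_v\|^2\le cL$, we also have $\sum_{l\le m}\E\|\hat e_l-\E\hat e_l\|^2\le cLm/(n\mu_m)$. Since $\zeta>1$ and $m\le n/(\Lambda L)^2$,
\[
\E\sum_{l\le m}\|\hat e_l-e_l\|^2\le c\Lambda m\Big(d^{1-\zeta}+\frac{Lm}n\Big)=o(m).
\]
By Markov's inequality, with high probability the squared distances from the $e_l$ to the row space sum to at most $m/2$.

Let $Q$ project onto the span of $e_1,\dots,e_m$. As $Z^\dagger Z$ projects onto the row space,
\[
m/2\le\Tr(QZ^\dagger Z)\le\|QZ^\dagger\|_F\|Z\|_F .
\]
Using $C\succeq\mu_mQ$ and Eq.~(\ref{eq:easy}), we conclude that
\[
\frac{\VR}{\sigma_0^2}\ge\mu_m\|QZ^\dagger\|_F^2\ge\frac{\mu_mm^2}{4nL}\ge\frac{m}{16\Lambda nL}\ge L^{-c}.\qedhere
\]
\end{proof}

\begin{lma}\label{lma:spec}
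Under Assumptions~\ref{as:1}--\ref{as:4} there is $\Lambda=L^c$ such that, for $m=\lfloor n/(\Lambda L)^2\rfloor$ and any $s>n$, with high probability $\mu_m(C)\ge1/(4\Lambda m)$.
\end{lma}
\begin{proof}
Let $T$ be the integral operator with kernel $H$ on the $L^2$ space of the law of $x$. We first show that $\mu_j(T)\ge1/(\Lambda j)$ for each $j\le n$. Put $\theta=x/\|x\|$ and
\[
M_k=\E\big[\|x\|^2\,\theta^{\otimes k}(\theta^{\otimes k})^T\big].
\]
The $k$th term of Eq.~(\ref{eq:kernel}) defines a positive operator with the same nonzero eigenvalues as $a_k^2M_k$. Hence $\mu_j(T)\ge a_k^2\mu_j(M_k)$ for every $k$. To choose $k$, consider
\[
F_k(j)=\sum_{i\le j}\mu_i(M_k)=\max_{P}\ \E\big[\|x\|^2\|P\theta^{\otimes k}\|^2\big],
\]
where $P$ ranges over orthogonal projections of rank at most $j$. We have $F_0(j)=\Tr(\Sigma)\ge1$. For the $K$ of Lemma~\ref{lma:sep},
\[
F_K(j)^2\le j\|M_K\|_F^2=j\,\E\big[\|x\|^2\|x'\|^2\cos(x,x')^{2K}\big]\le cn\,(n^{-6}+n^{-5/2})\le\tfrac14 .
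\]
So some even $k\in[2,K]$ satisfies $F_{k-2}(j)\ge F_k(j)+1/K$.

Choose $p\le L^c$ with $\sum_{i>p}\lambda_i\le1/(4K)$. Let $P$ attain $F_{k-2}(j)$, and use $P\otimes P_p\otimes P_p$ in the maximum defining $F_k(jp^2)$. Since $1-\|P_p\theta\|^4\le2(1-\|P_p\theta\|^2)$,
\[
F_k(jp^2)\ge F_{k-2}(j)-2\sum_{i>p}\lambda_i\ge F_k(j)+\frac1{2K}.
\]
It follows that $jp^2\mu_j(M_k)\ge1/(2K)$. As $a_k^2\ge K^{-5/2}/c$, we obtain $\mu_j(T)\ge1/(\Lambda j)$ with $\Lambda=L^c$ independent of $j$.

Now let $T_s$ be the operator with kernel $z_x^Tz_{x'}$. It has the same nonzero eigenvalues as $C$, and it is an average of $s$ independent operators with mean $T$. Therefore
\[
\E\|T-T_s\|_{\mathrm{HS}}^2\le s^{-1}\E\big[(w^Tx)^2(w^Tx')^2\big]\le c/n,
\]
and $\|T-T_s\|_{\mathrm{HS}}^2\le L/n$ with high probability. The $m$th singular value of $T-T_s$ is then at most $\sqrt{L/(nm)}\le1/(\Lambda m\sqrt L)$. Weyl's inequality gives
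\[
\mu_m(C)\ge\mu_{2m}(T)-\frac1{\Lambda m\sqrt L}\ge\frac1{4\Lambda m}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $\mathbf H=\big(H(v_i,v_j)\big)_{i,j\le n}$.
\begin{proof}
By Lemmas~\ref{lma:sep}(a) and~\ref{lma:gram}, the hypotheses on the $v_i$ in Lemma~\ref{lma:width} below hold with high probability, with $\eta=L^{-c}$. So $ZZ^T\succeq\eta I/4$ with high probability once $s\ge nL^5/\eta$. Also $\Tr(C)\le9\Tr(\Sigma)$ when $\|W\|\le3$. Eq.~(\ref{eq:var}) now gives $\VR\le\sigma_0^2\Tr(C)\|Z^\dagger\|^2\le36\,\sigma_0^2\Tr(\Sigma)/\eta$.
\end{proof}

\begin{lma}\label{lma:width}
Fix $v_1,\dots,v_n$ with $\|v_i\|^2\le cL$ and $\mathbf H\succeq\eta I$, where $\eta\ge1/n$. If $s\ge nL^5/\eta$, then $ZZ^T\succeq\eta I/4$ with high probability over $W$.
\end{lma}
\begin{proof}
The matrix $ZZ^T$ is an average of $s$ independent copies of $ff^T$, where $f=(\sigma(w^Tv_i))_{i\le n}$ and $\E ff^T=\mathbf H$. We have $\|f\|^2\le w^TAw$ with $A=\sum_iv_iv_i^T$ and $\Tr(A)\le cnL$. Thus $\E\|f\|^4\le c(nL)^2$, and Hanson--Wright gives $\Pb(\|f\|^2>nL^3)\le2e^{-L^2/c}$.

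Let $X=ff^T\mathbf 1\{\|f\|^2\le nL^3\}$. By Cauchy--Schwarz, $\|\mathbf H-\E X\|\le cnLe^{-L^2/c}\le\eta/2$, so $\E X\succeq\eta I/2$. Since $ff^T\succeq X$, the matrix Chernoff inequality bounds the failure probability by $n\exp(-s\eta/(16nL^3))\le ne^{-L^2/16}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:benign}}\label{app:benign}
Throughout this appendix we are in the Gaussian case with $\zeta=1$.
\begin{proof}
By Lemmas~\ref{lma:sep}(a), \ref{lma:width} and~\ref{lma:ridge}, with high probability $Z$ has rank $n$ and $\|Z^\dagger\|^2\le c\sqrt L$. Apply Lemma~\ref{lma:approx} with $\varepsilon/3$, and put $\Delta(x)=z_x-Z^T\omega(x)$. By Markov's inequality, with high probability
\[
\E_x\|\omega(x)\|^2\le n^{-1/2},\qquad\E_x\|\Delta(x)\|^2\le L^{-3/2+\varepsilon/2}.
\]
Full rank gives $(Z^\dagger)^Tz_x=\omega(x)+(Z^\dagger)^T\Delta(x)$. Hence
\[
\VR/\sigma_0^2\le2n^{-1/2}+cL^{-1+\varepsilon/2}\le L^{-1+\varepsilon}.
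\]
Also $(I-Z^\dagger Z)z_x=(I-Z^\dagger Z)\Delta(x)$, so $\BR\le\|\beta_*\|^2\,\E_x\|\Delta(x)\|^2$.
\end{proof}

\begin{lma}\label{lma:ridge}
With high probability $\mathbf H\succeq I/(c\sqrt L)$.
\end{lma}
\begin{proof}
Let $y_i=(I-P_{\lfloor d/2\rfloor})v_i$. In the eigenbasis of $\Sigma$, its $\lceil d/2\rceil$ nonzero coordinates are independent Gaussians with variances in $[1/d,3/d]$. With high probability, for all $i\ne j$,
\[
\|v_i\|^2\le cL,\qquad\|y_i\|^2\ge\tfrac14,\qquad|\cos(y_i,y_j)|\le d^{-1/4}.
\]
The first two bounds follow from Hanson--Wright. For the third, given $y_j$, the variable $y_i^Ty_j/\|y_j\|$ is a centered Gaussian of variance at most $3/d$.

Put $G_{ij}=\cos(v_i,v_j)$, $B_{ij}=y_i^Ty_j/(2\|v_i\|\|v_j\|)$ and $t_i=B_{ii}\in(0,1/2]$. Both $B$ and $G-B$ are positive semidefinite. Fix an integer $q>4/\alpha$, so that $nd^{-q/4}\to0$. Gershgorin's theorem, applied to $(\cos(y_i,y_j)^q)_{ij}$, gives $B^{\circ q}\succeq\frac12\diag(t_i^q)$. For $k\ge q$, the binomial formula and the Schur product theorem yield
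\[
G^{\circ k}\succeq\binom kq(G-B)^{\circ(k-q)}\circ B^{\circ q}\succeq\frac12\diag\Big(\binom kq t_i^q(1-t_i)^{k-q}\Big).
\]
If $q/t_i\le k\le2q/t_i$, then $\binom kqt_i^q(1-t_i)^{k-q}\ge(kt_i/q)^qe^{-2kt_i}\ge e^{-4q}$. This range contains at least $1/t_i$ even integers, and each has $a_k^2\ge t_i^{5/2}/c$. Summing over $k$ in Eq.~(\ref{eq:kernel}) gives $\mathbf H\succeq c^{-1}\diag(\|v_i\|^2t_i^{3/2})$. Finally,
\[
\|v_i\|^2t_i^{3/2}=2^{-3/2}\|y_i\|^3/\|v_i\|\ge1/(c\sqrt L).\qedhere
\]
\end{proof}

\begin{lma}\label{lma:approx}
For each fixed $\varepsilon\in(0,1)$ there are weights $\omega(x)\in\R^n$, depending on $x$ and $v_1,\dots,v_n$, such that
\[
\E\|\omega(x)\|^2\le n^{-1+o(1)},\qquad\E\|z_x-Z^T\omega(x)\|^2\le L^{-3/2+\varepsilon}.
\]
The expectations are over $x$, $W$ and the training covariates.
\end{lma}
\begin{proof}
In this proof $v\sim\mathcal N(0,\Sigma_\xi)$ is independent of the test point $x$. Let $J=2\lceil L^{1-\varepsilon/2}\rceil$. Choose $2\le p\le L^c$ with $\sum_{i>p}\lambda_i\le J^{-3/2}$, and put $\bar x=P_px$. Write the truncated Hermite series of the ReLU in monomials:
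\[
\sigma_J(t)=\sum_{k\le J}a_kh_k(t)=\sum_{k\in\mathcal I}q_kt^k,\qquad\mathcal I=\{1\}\cup\{0,2,\dots,J\}.
\]
Note that $a_k\ne0$ for $k\in\mathcal I$. With $y=\Sigma_\xi^{-1/2}\bar x$ and $\nu=\|\Sigma_\xi^{1/2}w\|$, define
\[
g(x,v)=\sum_{k\in\mathcal I}\frac{q_k}{a_k}\,\|y\|^k\,h_k\Big(\frac{y^T\Sigma_\xi^{-1/2}v}{\|y\|}\Big),\qquad\omega_i(x)=\frac{g(x,v_i)}n .
\]
The vector $\Sigma_\xi^{-1/2}v$ is standard Gaussian and $y^T\Sigma_\xi^{1/2}w=w^T\bar x$. Eq.~(\ref{eq:herm}) and the homogeneity of $\sigma$ therefore give
\begin{equation}\label{eq:repr}
\E_v\big[g(x,v)\,\sigma(w^Tv)\big]=\nu\,\sigma_J(w^T\bar x/\nu).
\end{equation}

We first bound the size of $g$. For $k\in\mathcal I$, the monomial coefficients of $h_k$ are at most $\sqrt{k!}$ in absolute value, and $J^{-5/4}/c\le|a_k|\le1$. The vector $y$ is a centered Gaussian in $p$ dimensions with covariance at most $I$. So each of $|q_k/a_k|$, $\E\|y\|^{4k}$ and the Gaussian fourth moment of $h_k$ is at most $(p+J)^{cJ}$. It follows that
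\[
\E g^4\le(p+J)^{cJ}\le\exp(cL^{1-\varepsilon/2}\log L)=n^{o(1)}.
\]
This proves the first claim. It also gives $\E[g^2\|v\|^2]\le n^{o(1)}$.

Next we compare Eq.~(\ref{eq:repr}) with $\sigma(w^T\bar x)=\nu\,\sigma(w^T\bar x/\nu)$. Given $w$, the variable $w^T\bar x/\nu$ is $\mathcal N(0,\rho^2)$ with $\sqrt{\lambda_2}\|P_2w\|/\nu\le\rho\le1$. Its density is at most $1/\rho$ times the standard normal density, so
\[
\E_x\big(\sigma(w^T\bar x)-\nu\,\sigma_J(w^T\bar x/\nu)\big)^2\le\frac{\nu^2}\rho\sum_{k>J}a_k^2\le cJ^{-3/2}\frac{\nu^3}{\|P_2w\|}.
\]
By H\"older's inequality, the last fraction has mean at most $(\E\nu^9)^{1/3}(\E\|P_2w\|^{-3/2})^{2/3}\le c$. Moreover, $\E(\sigma(w^Tx)-\sigma(w^T\bar x))^2\le\sum_{i>p}\lambda_i\le J^{-3/2}$.

The weights do not depend on $W$. Splitting into squared mean and variance over the $v_i$, we obtain
\begin{align*}
\E\|z_x-Z^T\omega(x)\|^2&=\E\Big(\sigma(w^Tx)-\frac1n\sum_{i=1}^ng(x,v_i)\,\sigma(w^Tv_i)\Big)^2\\
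&\le cJ^{-3/2}+\frac{\E[g^2\|v\|^2]}n\le L^{-3/2+\varepsilon}.\qedhere
\end{align*}
\end{proof}

\section{Concentration Inequalities}\label{app:conc}
\paragraph{Hanson--Wright \cite{rv}.} Let $u$ have independent entries with mean zero, variance one and bounded subgaussian norm. For any matrix $A$ and any $t>0$,
\[
\Pb\big(|u^TAu-\Tr A|>t\big)\le2\exp\Big(-\frac1c\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|}\Big\}\Big),
\]
where $c$ depends only on the bound on the subgaussian norm.

\paragraph{Gaussian matrices \cite[Section 7.3]{versh}.} An $s\times d$ matrix of independent standard Gaussians has norm at most $\sqrt s+\sqrt d+t$ with probability at least $1-2e^{-t^2/c}$. For $d\le s$, the choice $t=\sqrt s$ gives $\|W\|\le3$.

\paragraph{Matrix Chernoff \cite[Theorem 1.1]{tropp}.} Let $X_1,\dots,X_s$ be i.i.d.\ positive semidefinite $n\times n$ matrices with $\|X_j\|\le M$ and $\E X_j\succeq\eta I$. Then $s^{-1}\sum_jX_j\succeq\eta I/2$ with probability at least $1-ne^{-s\eta/(8M)}$.

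\section{The Hermite Expansion of the ReLU}\label{app:relu}
Let $h_k$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. For unit vectors $b,b'$ and $w\sim\mathcal N(0,I_d)$, they satisfy the classical identity (see, e.g., \cite{dfs})
\begin{equation}\label{eq:herm}
\E\big[h_k(w^Tb)\,h_l(w^Tb')\big]=\mathbf 1\{k=l\}\,(b^Tb')^k .
\end{equation}
Write $\sigma=\sum_ka_kh_k$. Eq.~(\ref{eq:kernel}) follows from Eq.~(\ref{eq:herm}) and homogeneity. Direct integration gives $a_0=(2\pi)^{-1/2}$ and $a_1=1/2$. For $k\ge2$, two integrations by parts give
\[
a_k=\frac{h_{k-2}(0)}{\sqrt{2\pi k(k-1)}}.
\]
Now $h_{2j+1}(0)=0$ and $h_{2j}(0)^2=4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}$. Hence $a_k=0$ for odd $k\ge3$, $a_k^2\asymp k^{-5/2}$ for even $k\ge2$, and $\sum_{k>J}a_k^2\le cJ^{-3/2}$.

\end{document}
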